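\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\CB}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A normal form for gradient descent at the edge of stability,\\ and an obstruction to its exactness}
\author{Claude}
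\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent with step size $\eta$ on a real-analytic loss, near a point of a nondegenerate manifold of minimisers at which the top Hessian eigenvalue is simple and crosses $2/\eta$ transversally. The map need not be invertible. We show that, to every order, it reduces to a reflection composed with a completely integrable flow, and we measure the failure of this normal form to be exact. The normal form predicts that the orbits on the unstable curve of a minimiser of sharpness $(2+\delta)/\eta$ all land at one point. We prove that they land on a closed curve of diameter $(\Omega+o(1))\,\delta^{-1}e^{-\pi^2/(2\delta)}$, where $\Omega\geq0$ can be made positive by an arbitrarily small perturbation of the loss. If the loss is a polynomial whose minimisers form a hypersurface, the curve is never a point. In that case, and whenever $\Omega>0$, the dynamics on a centre manifold is not even topologically conjugate to the normal form.
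\end{abstract}

\section{Introduction}

This paper finds the normal form of gradient descent at a typical minimiser on the edge of stability, and computes how far the algorithm departs from it. The departure is invisible at every order of perturbation theory, yet it changes the topological type of the dynamics.

\vspace{2mm}

\noindent\textbf{The normal form problem for large-step gradient descent: }Consider the map
\[
f(w):=w-\eta\nabla\ell(w),\qquad w\in\RB^D.
\]
In overparametrised problems the minimisers of $\ell$ form a manifold $M$, along which the \emph{sharpness} $\lambda:=\lambda_{\max}(\nabla^2\ell)$ varies. The set $\{\eta\lambda=2\}$ separates the stable minimisers from the unstable ones, and neural networks are observed to train close to this threshold \cite{cohen}. MacDonald \cite{macdonald} proves centre manifold and stable foliation theorems for non-invertible maps with the aim of bringing $f$, near a minimiser at the threshold, into a normal form which determines its local dynamics. Those theorems reduce the dimension. They leave open what the normal form is, and whether $f$ is conjugate to it.

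The second question has a concrete meaning. Started very close to an unstable minimiser $p$, the iterates oscillate with growing amplitude, drift towards lower sharpness, and settle at a stable minimiser. This is a local version of the catapult of \cite{lewkowycz}. Does $p$ determine where they settle? An exact description by a flow, or by a complete set of conserved quantities, would say that it does. We show that this is true to all orders in $\eta\lambda(p)-2$, and false in general.

\vspace{2mm}

\noindent\textbf{Gradient descent near the threshold: }Normal forms with remainder, and convergence theorems based on them, are known near minimisers which also minimise $\lambda$, both when $M$ is a hypersurface \cite{macdonaldeos} and in higher codimension \cite{macdonaldvidal}. Such minimisers lie at the threshold only for exceptional step sizes. Where $\lambda$ has nonzero gradient, the leading terms are the self-stabilisation equations of \cite{damian}. Approximately conserved quantities have been used to locate the limit in particular models \cite{ahn,zhu}, and a local convergence theorem is obtained by centre manifold reduction in \cite{gan}. The convergence assertion in Theorem \ref{thm:normalform} below is of that kind, and is included because we need it. Continuous-time approximations are developed in \cite{centralflow,rodflow,berthier}. Chaos and fractal basins in matrix factorisation are exhibited in \cite{liang}. These are global effects, whereas ours occurs in an arbitrarily small neighbourhood in which every orbit converges.

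\vspace{2mm}

\noindent\textbf{Exponentially small splitting: }Our setting is a discrete analogue of the Hopf bifurcation without parameters of Fiedler, Liebscher and Alexander \cite{fla}, who identify the integrable leading order and an exponentially small upper bound on its splitting. Upper bounds of this type go back to \cite{neishtadt,fontichsimo}. Asymptotic formulae are harder, and are known for instance for the standard map \cite{gelfreich}, following Lazutkin, and for the Hopf-zero singularity \cite{bcs}. They contain a Stokes constant, whose non-vanishing is a separate problem. Ushiki \cite{ushiki} proved that entire diffeomorphisms of the plane have no saddle connections. None of these results covers our maps, which preserve no volume, have any number of contracting directions, and may be non-invertible. Nor can one first pass to a centre manifold, since that is in general only finitely differentiable.

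\vspace{2mm}

\noindent\textbf{Basic definitions and statement of results: }Throughout, $\ell$ is real-analytic near a point $w_0\in\RB^D$, and $M\ni w_0$ is an analytic manifold of local minimisers, of dimension $d\geq1$, with $\ker\nabla^2\ell=\T M$ along $M$.

\begin{definition}
The point $w_0$ is a \textbf{regular edge minimiser} if $\lambda(w_0)$ is a simple eigenvalue, $\eta\lambda(w_0)=2$ and $\nabla_M\lambda(w_0)\neq0$.
\end{definition}

By Sard's theorem, for almost every $\eta$ the third condition follows from the first two. We assume from now on that $w_0$ is a regular edge minimiser, and write $e(p)$ for an analytic unit top eigenvector at nearby $p\in M$. Given an analytic function $b$, let $\varphi^t$ be the flow on $\RB\times\RB\times\RB^{d-1}$ of
\[
X:=\frac{xy\,\partial_x-x^2\,\partial_y}{1+y\,b(x^2+y^2,z)},
\]
and let $R(x,y,z):=(-x,y,z)$. These commute, and both preserve $H:=(I,z)$, where $I:=x^2+y^2$.

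\begin{theorem}[Normal form to every order]\label{thm:normalform}
For every $N\geq4$ there are analytic coordinates $(x,y,z,v)$ centred at $w_0$, with $M=\{x=0,\,v=0\}$, an analytic function $b$ and an analytic matrix $B$ with $\|B(0)\|<1$, such that
\begin{equation}\label{eq:nf}
f(x,y,z,v)\equiv\big(R\varphi^1(x,y,z),\,B(y,z)v\big)\quad\text{modulo the ideal }(x^N,\,xv_i,\,v_iv_j).
\end{equation}
Moreover $w_0$ is Lyapunov stable, and the orbit of every $w$ near $w_0$ converges to a point $\Phi(w)\in M$.
\end{theorem}

Call $p\in M$ \emph{unstable} if $\delta=\delta(p):=\eta\lambda(p)-2$ is positive. For such $p$ near $w_0$, the only eigenvalue of $\D f(p)$ of modulus greater than one is $\mu:=-1-\delta$. The unstable curve $W_p$ satisfies $W_p(0)=p$, $W_p'(0)=e(p)$ and $f(W_p(\xi))=W_p(\mu\xi)$; see Lemma \ref{lem:poincare}.

\begin{definition}
The \textbf{landing curve} of $p$ is $\Lambda(p):=\{\Phi(W_p(\xi)):\xi\in\RB\setminus\{0\}\}$.
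\end{definition}

We shall see that $\Lambda(p)$ is also the set of accumulation points of $\Phi(p+s\,e(p))$ as $0\neq s\to0$. For the normal form, the landing curve of $(0,y,z)$ is the single point $(0,-y,z)$.

\begin{theorem}[Size of the landing curve]\label{thm:size}
For unstable $p$ near $w_0$, $\Lambda(p)$ is a closed curve, possibly constant, of minimisers with $\eta\lambda=2-\delta+O(\delta^2)$.
\begin{enumerate}
\item There is a constant $\Omega\geq0$ such that, as $p\to w_0$,
\[
\diam\Lambda(p)=\big(\Omega+o(1)\big)\,\delta^{-1}\exp\Big(-\frac{\pi^2}{2\delta}\Big).
\]
\item For every sufficiently large odd $n$, the constant $\Omega$ of the loss $\ell+\varepsilon\langle\nabla\ell,e(w_0)\rangle^n$ is positive for all $\varepsilon$ outside a discrete subset of $\RB$.
\end{enumerate}
\end{theorem}

The exponent $\pi^2/2$ does not depend on the loss, the dimension or the rest of the spectrum. The perturbation in part 2 vanishes to order $n$ along $M$, and is a polynomial if $\ell$ is. Thus no condition on a finite jet of $\ell$ can force the landing curves to be points. The next theorem needs no perturbation at all.

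\begin{theorem}[Polynomial losses]\label{thm:polynomial}
Suppose that $\ell$ is a polynomial and $M$ is a hypersurface. Then for \emph{every} unstable $p$ near $w_0$ the curve $\Lambda(p)$ is not a point. Moreover there are $C<\infty$ and a sequence of unstable $p_j\to w_0$ with $\diam\Lambda(p_j)\geq e^{-C/\delta(p_j)}$.
\end{theorem}

This applies at the regular edge minimisers of every polynomial least squares problem with one scalar output, which is the setting of \cite{macdonaldeos}. The simplest case is $\ell=(w_1w_2-1)^2/2$. The theorem fails for algebraic losses (Example \ref{ex:algebraic}).

By a centre manifold we mean a $C^1$ locally invariant manifold through $w_0$ with tangent space $\T_{w_0}M\oplus\RB e(w_0)$, such as that given by \cite[Corollary 1.4]{macdonald}.

\begin{corollary}[The normal form is not exact]\label{cor:noconj}
Suppose that $\Omega>0$, or that $\ell$ is a polynomial and $M$ a hypersurface. Let $\Sigma$ be any centre manifold. Then, near $w_0$:
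\begin{enumerate}
\item Every continuous conserved quantity of $f|_\Sigma$ is constant on nontrivial arcs of $M$ arbitrarily close to $w_0$, and $f|_\Sigma$ is not topologically conjugate to $R\varphi^1$ for any $b$.
\item $f^2|_\Sigma$ is not the time-two map of a continuous local flow which fixes $M$ pointwise.
\item If $\ell$ is a polynomial in two variables, every continuous conserved quantity of $f$ is constant.
\end{enumerate}
\end{corollary}

We do not prove $\Omega>0$ for any particular network, and we do not know whether Theorem \ref{thm:polynomial} has an analogue for all polynomial losses in higher codimension.

Theorem \ref{thm:normalform} is proved by standard normal form methods \cite{takens,fla}. Reading a splitting off the Fourier coefficients of a periodic function of complex time is Lazutkin's idea; see \cite{gelfreich}. What we add is the following.
\begin{enumerate}
\item The usual method subtracts a stable solution from an unstable one. Our stable sets have higher dimension and cannot be followed backwards. We instead follow the unstable curve forwards past the complex singularity, and improve the estimates at each dyadic time by a contour integral (Lemma \ref{lem:dyadic}).
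\item Ushiki's argument glues two entire parametrisations into a compact curve, which requires an entire inverse. We replace the inverse by uniformisation, Picard's theorem and the real structure (Proposition \ref{prop:ushiki}).
\item We turn non-vanishing into an exponential lower bound by continuing in $\delta$ and applying the Phragm\'en--Lindel\"of principle. This device is borrowed from Ilyashenko's work on limit cycles \cite{ilyashenko}.
\end{enumerate}

\noindent\textbf{Structure of paper: }Section \ref{sec:setup} proves Theorem \ref{thm:normalform} and fixes the coordinates used afterwards. Section \ref{sec:size} proves Theorem \ref{thm:size}. Section \ref{sec:polynomial} proves Theorem \ref{thm:polynomial} and Corollary \ref{cor:noconj}. Three technical lemmas are collected in Section \ref{sec:technical}.

\section{Setup}\label{sec:setup}

\subsection{Notation}

We write $F:=f^2$. The \emph{centre component} of $w=(x,y,z,v)$ is $c(w):=(x,y,z)$, and functions of $(x,y,z)$ are applied to $w$ through $c$. Analytic objects are extended to a complex neighbourhood of $w_0$ without change of notation. The letter $C$ denotes a constant which may change from line to line.

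\subsection{Common framework}

\begin{proof}[Proof of Theorem \ref{thm:normalform}]
We remove the non-resonant terms, embed the rest in a flow, and normalise the flow.

\noindent\textbf{Non-resonant terms: }Write points near $w_0$ as $m+x\,e(m)+\sum_iv_ie_i(m)$, where $m\in M$ and $e,e_i$ form an analytic orthonormal frame of the normal bundle. Identify $M$ with an open subset of $\RB^d$. Then
\[
f(m,x,v)=\big(m,\,\mu(m)x,\,B(m)v\big)+O\big((|x|+|v|)^2\big),\qquad\mu:=1-\eta\lambda,
\]
where $B$ is symmetric and $\|B(w_0)\|<1$. We have $\nabla\ell(m+xe)=\lambda xe+\frac12x^2\nabla^3\ell[e,e]+O(x^3)$, and the tangential part of $\nabla^3\ell[e,e]$ is $\nabla_M\lambda$. So the $m$-component of $f(m,x,0)$ is $m-\frac\eta2x^2\nabla_M\lambda+O(x^3)$.

For $j\geq2$, adding $x^j(h_1,h_2,h_3)(m)$ to the coordinates $(m,x,v)$ changes the coefficient of $x^j$ in $f(m,x,0)$ by
\[
\big((\mu^j-1)h_1,\ (\mu^j-\mu)h_2,\ (\mu^j-B)h_3\big),
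\]
and leaves lower coefficients unchanged. Near $w_0$ the first factor is invertible for odd $j$, the second for even $j$, and the third for all $j$. We can therefore arrange that $f(m,x,0)=(RG(m,x),0)+O(x^N)$, where $R$ reverses $x$ and $G$ commutes with $R$. The $x^2$ term of the $m$-component is unaffected.

\noindent\textbf{Embedding in a flow: }Put $\kappa:=\log(-\mu)$ and start from the vector field $\kappa(m)x\partial_x$. Adding $h(m)x^{2j}\partial_m$, or $h(m)x^{2j+1}\partial_x$, changes the corresponding coefficient of the time-one map by $h\int_0^1e^{2j\kappa s}ds$, or by $e^\kappa$ times this. It otherwise changes only terms of higher degree in $x$. Solving degree by degree gives an analytic $R$-invariant field $Y$ with time-one map $G+O(x^N)$. In the variables $u:=x^2$ and $m$, we have $Y=uV$ with
\[
V=\big(2\kappa(m)+O(u)\big)\partial_u+\big(V_0(m)+O(u)\big)\partial_m,\qquad V_0(w_0)=-\tfrac\eta2\nabla_M\lambda(w_0).
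\]

\noindent\textbf{Normalising the flow: }At $w_0$ we have $V\neq0$, $Vu=0$ and $V^2u=-\eta^2|\nabla_M\lambda|^2<0$. Straighten $V$ and apply the Morse lemma along its orbits. This gives $u=I-y^2$ with $VI=0$ and $Vy<0$. As $du\neq0$, we can complete $I$ to a system $(I,z)$ of first integrals of $V$. In the coordinates $(x,y,z)$ we then have $Y=gX_0$, where $X_0:=xy\partial_x-x^2\partial_y$ and $g=g(I,y,z)>0$.

By Weierstrass division,
\[
1/g=g_0(I,z)+y\,g_1(I,z)+(I-y^2)\,g_2(I,y,z).
\]
The function $\psi:=-\int_0^yg_2\,dy$, integrated at fixed $(I,z)$, satisfies $X_0\psi=x^2g_2$. Hence the map which moves each point along $Y_1:=X_0/(g_0+yg_1)$ for time $\psi$ carries $Y$ to $Y_1$. Dividing $x$ and $y$ by $g_0$ then carries $Y_1$ to the form $X$. These changes of coordinates commute with $R$ and multiply $x$ by a unit, so \eqref{eq:nf} follows.

\noindent\textbf{Convergence: }By \eqref{eq:nf} there is $\nu<1$ such that real orbits near $w_0$ satisfy
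\[
|v_{j+1}|\leq\nu|v_j|+Cx_j^4,\qquad y_{j+1}\leq y_j-\tfrac12x_j^2+C|v_j|^2.
\]
Let $s$ be small. Suppose an orbit starts in the ball of radius $s/2$, and lies in the ball of radius $s$ at the times $j<k$. Put $S:=\sum_{j<k}x_j^2$. The first inequality gives $\sum_{j<k}|v_j|\leq C(s+s^2S)$. The second then gives $S\leq Cs+Cs^3S$, so $S\leq Cs$. The remainders in \eqref{eq:nf} therefore sum to $O(s^2)$. Since $R\varphi^1$ preserves $H$, by time $k$ the coordinate $z$ has moved by $O(s^2)$ and $I$ by $O(s^3)$, while $|v|$ has grown by at most $O(s^4)$. So the orbit is still in the ball at time $k$, and hence at all times. Then $\sum_j(x_j^2+|v_j|)<\infty$, which implies convergence to a point of $M$.
\end{proof}

We now fix the coordinates given by $N=51$. None of the numerical exponents below is optimised. The closed set $\CC:=\{|v|\leq|x|^{50}\}$ serves as a substitute for a complex centre manifold.

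\begin{lemma}\label{lem:cone}
There is a complex neighbourhood $U$ of $w_0$ such that $f$ and $F$ map $\CC\cap U$ into $\CC$. On $\CC\cap U$ we have $c\circ f=R\varphi^1\circ c+O(|x|^{51})$, and in particular
\begin{equation}\label{eq:step}
c\circ F=\varphi^2\circ c+O(|x|^{50}).
\end{equation}
\end{lemma}

\begin{proof}
On $\CC$ the remainder in \eqref{eq:nf} is $O(|x|^{51})$. So one step multiplies $|x|$ by $1+O(|w|)$, and the new value of $|v|$ is at most $(\|B(0)\|+O(|w|))|x|^{50}$.
\end{proof}

\section{The size of the landing curve}\label{sec:size}

On the level set $I=r^2$, the flow of $X$ is solved by
\begin{equation}\label{eq:outer}
x=\frac{r}{\cosh\sigma},\qquad y=-r\tanh\sigma,\qquad t=\frac{\sigma}{r}+b(I,z)\log x.
\end{equation}
We write $\Xi(t,I,z)$ for this point and call $(t,I,z)$ its \emph{outer coordinates}. In them $\varphi^2$ is translation by $(2,0,0)$. We first compare $F$ with this translation away from the zeros of $\cosh\sigma$.

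For use in Section \ref{sec:polynomial} we allow complex radii. Call $\rho\in\CB\setminus\{0\}$ \emph{admissible} if it is sufficiently small and $a:=\re\rho/|\rho|\geq|\rho|^{1/4}$. Set
\[
\OC_\rho:=\big\{t:\ |\rho|\,|\im t|\leq2a,\ \text{ and either }\ |\im(\rho t)|\leq\tfrac75\ \text{ or }\ |\re(\rho t)|\geq\tfrac a8\big\}.
\]
This set contains $\RB$, and on it $|\rho t|\leq4+|\re(\rho t)|/a$.

\begin{lemma}\label{lem:outer}
Let $\rho$ be admissible and $t\in\OC_\rho$. Then $\Xi(t',I,z)$ is defined and holomorphic for $|t'-t|\leq4$, $|I-\rho^2|\leq|\rho|^3$ and small $z$, and it satisfies
\[
|x|\leq C|\rho|^{3/4}e^{-|\re(\rho t)|/2},\qquad|y|\leq C|\rho|^{3/4}.
\]
If $w\in\CC$ has outer coordinates $(t',I,z)$ with $|t'-t|\leq1$ and $|I-\rho^2|\leq|\rho|^3/2$, then $F(w)$ has outer coordinates within $|\rho|^{32}e^{-|\re(\rho t)|}$ of $(t'+2,I,z)$.
\end{lemma}

\begin{proof}
Take $r=\sqrt I=\rho+O(|\rho|^2)$. The disc $|\sigma-\rho t|\leq(a+|\re(\rho t)|)/100$ lies in the simply connected set $\{|\im\sigma|\leq\frac32\}\cup\{|\re\sigma|\geq\frac a{10}\}$. Since $|\cosh\sigma|^2=\sinh^2\re\sigma+\cos^2\im\sigma$, on this set
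\[
|\cosh\sigma|\geq C^{-1}a\,e^{|\re\sigma|},\qquad|\log\cosh\sigma|\leq|\sigma|+C\log(2/a).
\]
The last equation of \eqref{eq:outer} reads $\sigma=rt'-rb\,(\log r-\log\cosh\sigma)$. On the disc, the right side has derivative $O(|\rho|/a)$, and it differs from $\rho t$ by
\[
O\big(|\rho|\log(1/|\rho|)+|\rho|\,|\re(\rho t)|/a\big)=o\big(a+|\re(\rho t)|\big).
\]
The contraction principle gives $\sigma$, and the bounds on $x$ and $y$ follow.

By \eqref{eq:step}, $c(F(w))$ differs from $\Xi(t'+2,I,z)$ by some amount $\epsilon=O(|x|^{50})$. This changes $H$ by $O(\epsilon)$ and $r$ by $O(\epsilon/|\rho|)$. Now $e^\sigma=x/(r+y)=(r-y)/x$, and one of $|r\pm y|$ is at least $|r|$. So $\sigma$ changes by $O(\epsilon/|x|+\epsilon/|\rho|^2)$, and the time coordinate by $O((1+|\sigma|)|\rho|^{-3}|x|^{49})$. The bound on $x$ completes the proof.
\end{proof}

Consider $p=(0,\rho,z,0)$ with $\rho$ admissible and $z$ small and real. Its multiplier is $\mu=-e^\kappa$, where $\kappa=\rho/(1+\rho\,b(\rho^2,z))$. By \eqref{eq:outer}, as $\re t\to-\infty$,
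\[
(\Xi(t,\rho^2,z),0)=p+\xi_0e^{\kappa t}e(p)+O(|e^{2\kappa t}|)
\]
for some $\xi_0\neq0$. So by Lemma \ref{lem:poincare},
\[
w_p(t):=\lim_{k\to\infty}F^k\big(\Xi(t-2k,\rho^2,z),0\big)=W_p(\xi_0e^{\kappa t})
\]
for very negative $\re t$. We continue $w_p$ by $w_p(t+2)=F(w_p(t))$ for as long as it stays in $U$. Its values lie in $\CC$.

The errors in Lemma \ref{lem:outer} sum along a horizontal line to $O(|\rho|^{32}/(a|\rho|))=O(|\rho|^{30})$. Induction along orbits therefore gives the following.

\begin{proposition}\label{prop:outer}
Let $p$ be as above.
\begin{enumerate}
\item If $t-[0,\infty)\subset\OC_\rho$, then $w_p(t)$ has outer coordinates $(t,\rho^2,z)+O(|\rho|^{30})$.
\item Suppose $t+[0,\infty)\subset\OC_\rho$, and $w\in\CC$ has outer coordinates $(t',I,z')$ with $|t'-t|\leq\frac12$, $|I-\rho^2|\leq|\rho|^3/4$ and $z'$ small. Then $F^k(w)$ converges, locally uniformly, to a point of $M$ at which $y=-\sqrt{I}$. Along the way $H$ changes by $O(|\rho|^{30})$.
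\end{enumerate}
\end{proposition}

Consequently $L_p(t):=\lim_kw_p(t+2k)$ exists for real $t$ and has period $2$. As a bounded limit of holomorphic functions it is holomorphic in $\rho$. For $\rho>0$ it is also holomorphic in the strip $|\im t|<7/(5\rho)$.

For the rest of this section $\rho>0$. Since $f$ exchanges the two branches of $W_p$, we have $\Lambda(p)=L_p(\RB)$. On this curve $y=-\rho+O(\rho^{29})$, which gives the first assertion of Theorem \ref{thm:size}. The map $\Phi$ is continuous at points attracted to minimisers with $\eta\lambda<2$. Lemma \ref{lem:poincare} therefore gives $\Phi(p+\mu^{-k}\xi e(p))\to\Phi(W_p(\xi))$, locally uniformly in $\xi\neq0$. This justifies the second description of $\Lambda(p)$ in the Introduction.

We now pass close to the singularity at $t_*:=i\pi/(2\rho)$. Substituting $\sigma=i\pi/2+r\tau$ in \eqref{eq:outer} gives
\begin{equation}\label{eq:inner}
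x=\frac{-ir}{\sinh r\tau},\qquad y=-r\coth r\tau,\qquad t^{\mathrm{in}}:=t-\frac{i\pi}{2r}=\tau+b(I,z)\log x.
\end{equation}
The right sides are even in $r$. They are therefore holomorphic in $(\tau,I)$ on $\{|I\tau^2|<4,\ \tau\notin i[0,\infty)\}$, including at $I=0$, and there $|x|\asymp1/|\tau|$. On this set $(\tau,I)\mapsto(x,y)$ is injective, because $I=x^2+y^2$ and $1/(ix-y)=r^{-1}\tanh(r\tau/2)$. So $\Psi:=(t^{\mathrm{in}},I,z)$ is holomorphic on the open set $\VC$ of points near the origin obtained in this way.

Put $T:=1/(4\rho)$. We claim that the following holds for large $K$ and all unstable $p$ near $w_0$.
\begin{itemize}
\item[$(*)_K$] Let $\im t\leq-K$ and $|t|\leq2T$. If $w\in\CC$, $c(w)\in\VC$ and $|\Psi(w)-(t,\rho^2,z)|\leq|t|^{-3}$, then $F(w)\in\CC$, $c(F(w))\in\VC$ and $|\Psi(F(w))-\Psi(w)-(2,0,0)|\leq|t|^{-40}$.
\end{itemize}
Indeed, at such a point $\tau=t+O(\log|t|)$ and $|I\tau^2|\leq1$, and $\varphi^2$ adds $(2,0,0)$ to $\Psi$. Replacing $(\tau,I)$ by $(\tau/s,s^2I)$ multiplies $(x,y)$ by $s$. By this scaling and compactness at $|\tau|=1$, the error $O(|t|^{-50})$ in \eqref{eq:step} changes $\Psi$ by $O(|t|^{-48})$.

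\begin{proposition}[Stokes constant]\label{prop:stokes}
The function $L_p$ extends holomorphically and boundedly to $0\leq\im t\leq\pi/(2\rho)-C\log(1/\rho)$. As $p\to w_0$, the vector
\begin{equation}\label{eq:coefficient}
e^{\pi^2/(2\rho)}\cdot\frac12\int_0^2H(L_p(t))\,e^{i\pi t}\,dt
\end{equation}
converges. Let $\Theta$ be the $I$-component of the limit, and let $K_*$ be as in Lemma \ref{lem:dyadic}. If $K\geq K_*$ and $(*)_K$ holds, then $w_p(t_*+t)$ converges, for $\im t=-K$ and $\re t\leq K^2$, to a solution of $w^0(t+2)=F(w^0(t))$ in $\CC$. It satisfies, with absolute constants,
\begin{equation}\label{eq:approx}
|\Psi(w^0(t))-(t,0,0)|\leq C|t|^{-4},\qquad\Big|\Theta-\frac12\int_{K^2-iK-2}^{K^2-iK}I(w^0(t))\,e^{i\pi t}\,dt\Big|\leq Ce^{\pi K}K^{-78}.
\end{equation}
\end{proposition}

\begin{proof}
Fix such a $K$, and put $E_p(t):=\Psi(w_p(t_*+t))-(t,\rho^2,z)$ on the open set where this is defined.

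\noindent\textbf{Passing the singularity: }Let $-T\leq\re t\leq-T+2$ and $-T\leq\im t\leq-K$. The first part of Proposition \ref{prop:outer} applies at $t_*+t$, and gives $E_p(t)=O(\rho^{27})$. Together with $(*)_K$, this verifies the hypotheses of Lemma \ref{lem:dyadic}. We use the set $P$, the curve $\gamma$ and the integrals $A_p(s)$ of that lemma.

At points of $P$ with $\re t\geq3T/4-2$ the lemma gives $E_p=O(\rho^4)$. So $w_p(t_*+t)$ has outer coordinates with $|I-\rho^2|=O(\rho^4)$ and time within $O(\rho)$ of $t_*+t$. As $3/16>1/8$, the second part of Proposition \ref{prop:outer} applies. Thus $L_p(t_*+t)$ is holomorphic for $-T\leq\im t\leq\im\gamma(3T/4)$. This strip overlaps the earlier one because $\pi/2-1/4<7/5$, and the first assertion follows.

By periodicity we may move the integral in \eqref{eq:coefficient} to the segment of length $2$ ending at $t_*+\gamma(3T/4)$. Constants integrate to zero against $e^{i\pi t}$, and $|e^{i\pi\gamma(3T/4)}|\leq e^{\pi K}T^{10}$. Hence \eqref{eq:coefficient} is the $H$-component of $A_p(3T/4)$, up to $O(e^{\pi K}\rho^{20})$.

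\noindent\textbf{The limit $p\to w_0$: }Fix $t$ lying in $P$ for all small $\rho$. Any limit point of the sequence $(w_p(t_*+t-2k))_{k\geq0}$ is a backward $F$-orbit in $\CC$, along which $\Psi=(t-2k,0,0)+O(k^{-20})$. By \eqref{eq:inner}, the $k$th terms of two such orbits are $O(k^{-19})$ apart.

Near these terms $|x|$ and $|y|$ are $(1+o(1))/(2k)$, so $\|\D X\|\leq(\sqrt6+o(1))/(2k)$. By \eqref{eq:nf}, the derivative of $F$ with respect to $c$ is $(\D\varphi^2,0)+O(k^{-49})$, and its derivative with respect to $v$ has norm less than one. In the norm $|c|+|v|$, the Lipschitz constant of $F$ there is thus at most $1+3/k$ for large $k$. The product of the first $k$ such constants is $O(k^3)$, so the two orbits coincide. Hence $w_p(t_*+t)$ converges.

By dominated convergence, $A_p(s)$ converges for each fixed $s$. By \eqref{eq:cauchy}, $A_p(3T/4)$ converges too. Taking $s=K^2$ in \eqref{eq:cauchy} gives the second estimate in \eqref{eq:approx}. The first is inherited from $E_p$.
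\end{proof}

To show that $\Theta$ can be nonzero, we use a perturbation of high degree. Its effect is concentrated far enough from the singularity for first-order perturbation theory to apply.

\begin{proposition}\label{prop:nonzero}
Let $\chi:=\langle\nabla\ell,e(w_0)\rangle$. For all large odd $n$, the constant $\Theta(\varepsilon)$ of the loss $\ell+\varepsilon\chi^n$ is an entire function of $\varepsilon$ which is not identically zero.
\end{proposition}

\begin{proof}
The new map is $f_\varepsilon=f-\eta n\varepsilon\chi^{n-1}\nabla\chi$. Since $\chi$ vanishes on $M$, for $n\geq52$ it satisfies \eqref{eq:nf} in the same coordinates, locally uniformly in $\varepsilon\in\CB$. Proposition \ref{prop:stokes} did not use that the remainder is real. So $\Theta(\varepsilon)$ is a locally bounded limit of holomorphic functions, and is entire. It remains to find one $\varepsilon$ at which it is nonzero. Put $K:=n/\pi$. All implied constants below are independent of $n$.

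\noindent\textbf{Choice of $\varepsilon$: }At $w_0$, $d\chi$ is a nonzero multiple of $dx$, and $\nabla\chi$ is a nonzero multiple of $\partial_x$. So on $\CC$,
\[
\chi=\chi_0\,x\,\big(1+\alpha x+\beta y+O(|x|^2+|y|^2+|z|)\big),
\]
with $\chi_0\neq0$ and $\alpha,\beta$ real. Consider points of $\CC$ with
\begin{equation}\label{eq:region}
|x|\leq K^{-1}+O(K^{-2}),\qquad y=O(K^{-1}),\qquad z=O(K^{-2}).
\end{equation}
We can choose $\varepsilon$ so that, at these points, the $x$-component of $f_\varepsilon-f$ is
\[
K^{n-51}x^{n-1}e^{n(\alpha x+\beta y)}\big(1+O(K^{-1})\big)=O(|x|^{50}).
\]
The other components are smaller by a factor $O(K^{-1})$. Hence $f_\varepsilon$ preserves $\CC$ and satisfies \eqref{eq:step} at such points.

For $p$ close enough to $w_0$, the points in $(*)_K$ have $\im\tau\leq-K+O(1)$. By \eqref{eq:inner}, they and their images under $f_\varepsilon$ satisfy \eqref{eq:region}. So $(*)_K$ holds for $f_\varepsilon$ when $n$ is large, and we may use \eqref{eq:approx}.

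\noindent\textbf{The change in $I$: }On $\im t=-K$, define $u=u(t)$ near $it$ by $t=-iu-b_0\log u$, where $b_0:=b(0,0)$. The solution \eqref{eq:inner} with $H=0$ is $x=1/u$, $y=-i/u$. By \eqref{eq:approx}, the point $k$ steps of $f_\varepsilon$ before $w^0(t)$ has
\[
x=\frac{(-1)^k}{u(t-k)}\big(1+O(K^{-2})\big),\qquad y=\frac{-i}{u(t-k)}\big(1+O(K^{-2})\big).
\]
By Lemma \ref{lem:cone}, one step from this point changes $I$ by
\[
-2K^{n-51}x^ne^{n(\alpha x+\beta y)}\big(1+O(K^{-1})\big)+O(|x|^{52}).
\]
The sum of these changes over $k\geq1$ is $I(w^0(t))$, and the last terms contribute $O(K^{-51})$ to it. As $n$ is odd, $x^n$ carries the sign $(-1)^k$, and $(-1)^ke^{i\pi t}=e^{i\pi(t-k)}$. So in the integral in \eqref{eq:approx}, the even $k$ and the odd $k$ each combine into one integral along the line $\im t=-K$, ending at $\re t=K^2+O(1)$.

On this line $\re u=K+O(1)$, and so $|u|^{-n}\leq CK^{-n}(1+(\im u)^2/K^2)^{-n/2}$. The integral of this bound is $O(K^{1/2-n})$. All but a fraction $o(1)$ of it comes from $|\im u|\leq K^{2/3}$, where $n/u=\pi+o(1)$. Therefore
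\[
\Theta(\varepsilon)=-2\cosh(\pi\alpha)\,e^{-i\pi\beta}K^{n-51}\int_{\im t=-K}u^{-n}e^{i\pi t}\,dt+o\big(e^{\pi K}K^{-101/2}\big).
\]
Finally, $e^{i\pi t}=e^{\pi u}u^{-i\pi b_0}$ and $dt=-(i+O(K^{-1}))\,du$. By the formulae of Hankel and Stirling,
\[
\Big|\int u^{-n-i\pi b_0}e^{\pi u}\,du\Big|=\frac{2\pi^n}{|\Gamma(n+i\pi b_0)|}\asymp e^{\pi K}K^{1/2-n}.
\]
Thus $|\Theta(\varepsilon)|\asymp e^{\pi K}K^{-101/2}$, which is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Since $L_p$ is real on $\RB$, Proposition \ref{prop:stokes} shows that it is bounded on $|\im t|\leq\pi/(2\rho)-C\log(1/\rho)$. The Fourier modes $e^{i\pi kt}$ of $H\circ L_p$ with $|k|\geq2$ therefore sum to $O(\rho^{-C}e^{-\pi^2/\rho})$ on $\RB$. The modes $k=\pm1$ are given by \eqref{eq:coefficient}. So $z$ varies along $\Lambda(p)$ by $O(e^{-\pi^2/(2\rho)})$, while $y=-\sqrt I$ satisfies
\[
y(L_p(t))=\mathrm{const}-\rho^{-1}e^{-\pi^2/(2\rho)}\big(\re(\Theta e^{-i\pi t})+o(1)\big).
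\]
From $\log(1+\delta)=\rho/(1+\rho b)$ we get $1/\rho=1/\delta+\frac12-b(0,0)+o(1)$. Part 1 follows with
\[
\Omega=2\,|\Theta|\,|\partial_y|\exp\big(\pi^2(2b(0,0)-1)/4\big),
\]
where $|\partial_y|$ is the Euclidean length of the coordinate vector at $w_0$. Part 2 is Proposition \ref{prop:nonzero}.
\end{proof}

\section{Polynomial losses}\label{sec:polynomial}

The constant $\Omega$ can vanish for a polynomial. For $\ell=w_1^2w_2^2$, for example, reflection symmetry gives $L_p$ period $1$. Theorem \ref{thm:polynomial} therefore needs a different argument. The one below is global, and does not require the fixed points to be near the threshold.

\begin{proposition}\label{prop:ushiki}
Let $f:\RB^D\to\RB^D$ be a polynomial map, and let $p$, $\mu$ and $W$ be as in Lemma \ref{lem:poincare}, all real. Let $q$ lie on an analytic hypersurface of fixed points, and suppose that the remaining eigenvalue $\nu$ of $\D f(q)$ satisfies $|\nu|<1$. Then $W(\xi)$ does not converge to $q$ as $|\xi|\to\infty$ in $\RB$.
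\end{proposition}

\begin{proof}
Suppose that it does. We build an invariant Riemann surface through $p$ and $q$, and show that no conformal type is possible for it.

\noindent\textbf{The stable disc: }Near $q$ in $\CB^D$, the distance to the complexified hypersurface contracts geometrically under $f$, and each step has length bounded by a multiple of that distance. So the iterates converge uniformly to a holomorphic retraction $\Phi$ onto the hypersurface. Near $q$, the fibre $\Phi^{-1}(q)$ is a smooth curve. Let $\Delta\ni q$ be a small disc in it, invariant under conjugation, with $f(\Delta)\subset\Delta$. The multiplier of $f|_\Delta$ at $q$ is $\nu$. For large real $|\xi|$ we have $\Phi(W(\xi))=q$. By the identity theorem, $W$ maps a complex neighbourhood of each such $\xi$ into $\Delta$.

\noindent\textbf{The surface: }Call a germ of an irreducible analytic curve in $\CB^D$ a \emph{branch}. With local normalisations as charts, the set of all branches is a disconnected Riemann surface, and the base point map $\varpi$ to $\CB^D$ is holomorphic. A nonconstant holomorphic map from a connected Riemann surface to $\CB^D$ lifts holomorphically to this surface, by sending each point to the germ of the image.

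Let $\widetilde W$ and $\widetilde\Delta$ be the lifts of $W$ and $\Delta$, and put $S:=\widetilde W(\CB)\cup\widetilde\Delta$. Write $\tilde p:=\widetilde W(0)$, and $\tilde q$ for the germ of $\Delta$ at $q$. By the previous step, $S$ is connected and $\widetilde W(\xi)\to\tilde q$ as $|\xi|\to\infty$ in $\RB$. The surface $S$ is not compact, since $\varpi$ is nonconstant. It is not hyperbolic, since $\widetilde W$ is nonconstant. Hence $S\cong\CB$ or $S\cong\CB^*$.

The map $f\circ\varpi$ is nonconstant on $S$. It lifts to a holomorphic map $G:S\to S$ with $G(\widetilde W(\xi))=\widetilde W(\mu\xi)$. This map fixes $\tilde p$ and $\tilde q$, with multipliers $\mu$ and $\nu$.

\noindent\textbf{The case $S\cong\CB$: }Conjugation induces an antiholomorphic involution of $S$ which fixes $\widetilde W(\RB)$ pointwise. Such an involution of $\CB$ is a reflection in a line, so we may regard $\widetilde W|_\RB$ as real-valued. Then $\widetilde W-\tilde p$ changes sign at $0$, and has the same nonzero limit at $\pm\infty$. It therefore vanishes at some $\xi_1\neq0$. But then $W(\mu^k\xi_1)=p$ for all $k\geq0$, which contradicts convergence to $q$.

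\noindent\textbf{The case $S\cong\CB^*$: }The Zariski closure $Z$ of $W(\CB)$ is irreducible and contains $\varpi(S)$. Since $f(W(\CB))=W(\CB)$, the map $f:Z\to Z$ is dominant. Its fibres are therefore finite outside a proper subvariety of $Z$, and the preimage of that subvariety in $S$ is discrete. Distinct branches meet in isolated points, so $\varpi$ is injective outside a countable subset of $S$. It follows that all but countably many fibres of $G$ are finite.

By Picard's theorem, $G$ has no essential singularity at $0$ or $\infty$. Hence $G(s)=s_0s^k$ for some $s_0\neq0$ and some integer $k$. Every fixed point of such a map in $\CB^*$ has multiplier $k$, which contradicts $\mu\neq\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polynomial}]
Suppose $\Lambda(p)=\{q\}$. Then $0<\eta\lambda(q)<2$, and by Proposition \ref{prop:outer}, $W_p(\xi)\to q$ as $|\xi|\to\infty$. This contradicts Proposition \ref{prop:ushiki}.

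Now take $p=(0,\rho,0)$, noting that there is no variable $v$. By the first part there are real $t_1,t_2$ such that some component of $H(L_p(t_1))-H(L_p(t_2))$ is not identically zero in $\rho$. It is bounded and holomorphic for admissible $\rho$, that is, for large $\zeta=1/\rho$ with $\re\zeta\geq|\zeta|^{3/4}$. Lemma \ref{lem:PL} gives the lower bound.
\end{proof}

Proposition \ref{prop:ushiki} can also be applied within an invariant affine subspace, which gives examples of higher codimension. Consider deep matrix factorisation with square factors and an invertible diagonal target. Let $p$ be a diagonal unstable minimiser near a regular edge minimiser, whose top Hessian eigenvector involves only the $(1,1)$ entries. Varying these entries gives an invariant subspace on which the loss is a scalar factorisation. Hence $\Lambda(p)$ is not a point.

\begin{proof}[Proof of Corollary \ref{cor:noconj}]
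Under either hypothesis there are $p$ arbitrarily near $w_0$ for which $\Lambda(p)$ is not a point. By Lyapunov stability, $W_p(\RB)$ shrinks to $w_0$ as $p\to w_0$. The manifold $\Sigma$ is a graph $v=h(c)$, and by local invariance $f$ contracts $|v-h(c)|$ near $w_0$. So $\Sigma$ contains every backward orbit that stays near $w_0$. In particular it contains $M$ and these unstable curves.

(1) A continuous conserved quantity takes its value at $p$ on all of $W_p(\RB)$, and hence on $\Lambda(p)$. A conjugacy to $R\varphi^1$ would pull $H$ back to a conserved quantity which is at most two-to-one on $M$.

(2) Let $\psi^s$ be such a flow, and let $w=W_p(\xi)$ with $\xi\neq0$ small. For $0\leq s\leq2$ the point $\psi^s(w)$ has the same forward limit as $w$. It also has a backward orbit which stays near $p$ and converges to $p$. Near $p$, $M$ is a normally expanding hypersurface of fixed points in $\Sigma$, so such points lie on the local unstable curve of $p$ \cite[Sections 4 and 5]{hps}. The path $\psi^s(w)$ thus covers the arc from $W_p(\xi)$ to $W_p(\mu^2\xi)$. This arc is a fundamental domain, so $\Lambda(p)$ is a point, a contradiction.

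(3) Here $M$ is a curve. Each $\Lambda(p)$ is a nontrivial interval depending continuously on $p$, so nearby intervals overlap. A continuous conserved quantity is therefore locally constant, and hence constant, on the unstable half of $M$. The points $L_p(0)$ sweep out the stable half near $w_0$, so the quantity is constant on $M$ near $w_0$. Every nearby orbit converges to this part of $M$.
\end{proof}

\begin{example}\label{ex:algebraic}
Define an algebraic function $\ell$ near $0\in\RB^2$ by
\[
w_1=u(1-s),\qquad w_2=s+\tfrac12u^2,\qquad\ell=u^2(1-s)+\tfrac14u^4.
\]
Then $d\ell=2u\,dw_1+u^2\,dw_2$. The minimisers form the line $w_1=0$, on which $\lambda=2/(1-w_2)$. So for $\eta=1$ the origin is a regular edge minimiser. We have $f(w)=(-u(1+s),\,s-\frac12u^2)$, which conserves $w_1^2+2w_2^2$ exactly. Every landing curve is thus a point.
\end{example}

\section{Technical lemmas}\label{sec:technical}

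The first lemma is Poincar\'e's classical construction. It does not use the inverse of $f$.

\begin{lemma}\label{lem:poincare}
Let $f$ be holomorphic near a fixed point $p\in\CB^D$. Suppose $\D f(p)e=\mu e$, where $e\neq0$ and $|\mu|>1$ is the spectral radius of $\D f(p)$. Then there is a holomorphic germ $W$ with $W(0)=p$, $W'(0)=e$ and $f(W(\xi))=W(\mu\xi)$. For small $\xi$, $f^k(p_k)\to W(\xi)$ whenever $p_k=p+\mu^{-k}\xi e+O(|\mu|^{-2k})$. If $f$ is a polynomial, $W$ is entire.
\end{lemma}

\begin{proof}
Choose a norm and a ball about $p$ on which $f$ has Lipschitz constant $\theta|\mu|^2$ with $\theta<1$. The points $q_k:=p+\mu^{-k}\xi e$ satisfy $|f(q_{k+1})-q_k|\leq C|\xi|^2|\mu|^{-2k}$. By induction on $j\leq k$, for small $\xi$ the point $f^j(q_k)$ lies in the ball, within $C'|\xi|^2|\mu|^{-2(k-j)}$ of $q_{k-j}$. Hence $|f^{k+1}(q_{k+1})-f^k(q_k)|\leq C\theta^k$, and the limit $W(\xi)$ of $f^k(q_k)$ has the stated properties. Likewise $|f^k(p_k)-f^k(q_k)|=O(\theta^k)$. For polynomial $f$, the functional equation extends $W$ to $\CB$.
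\end{proof}

A bounded periodic function on a lower half-plane approaches a constant exponentially fast. The next lemma applies this principle to a function which is only approximately periodic, and only for as long as it stays small.

\begin{lemma}\label{lem:dyadic}
There are absolute constants $K_*$ and $C$ with the following property. Let $K\geq K_*$, $T\geq2K^2$ and $Q:=\{|\re t|\leq T,\ -T\leq\im t\leq-K\}$. Let $E$ be a vector-valued holomorphic function on an open set $\UC\subset\CB$ such that:
\begin{enumerate}
\item[(a)] $Q\cap\{\re t\leq-T+2\}$ lies in $\UC$, and $|E|\leq T^{-20}$ there;
\item[(b)] if $t\in Q\cap\UC$ and $|E(t)|\leq|t|^{-3}$, then $t+2\in\UC$ and $|E(t+2)-E(t)|\leq|t|^{-40}$.
\end{enumerate}
Then $\UC$ contains
\[
P:=\big\{t\in Q:\ \re t\leq3T/4,\ \ \im t\leq-K-3\log\max\{1,\re t/K^2\}\big\}.
\]
On $P$ we have $|E|\leq C|t|^{-4}$, and $|E|\leq C|t|^{-20}$ where $\re t\leq0$. Put
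\[
\gamma(s):=s-iK-3i\log(s/K^2),\qquad A(s):=\frac12\int_{\gamma(s)-2}^{\gamma(s)}E(t)\,e^{i\pi t}\,dt.
\]
Then for $K^2\leq s\leq s'\leq3T/4$,
\begin{equation}\label{eq:cauchy}
|A(s')-A(s)|\leq Ce^{\pi K}K^{-76}s^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Call $k:=-\im t$ the depth of $t$. We sum (b) along horizontal lines in $Q$, starting from (a). This gives
\begin{equation}\label{eq:crude}
|E|\leq C|t|^{-20}\quad(\re t\leq0),\qquad|E|\leq Ck^{-20}\quad(0\leq\re t\leq4k^2).
\end{equation}
Both bounds are less than $|t|^{-3}$, so (b) does apply at every step.

Let $T_j:=2^jK^2$ and $K_j:=K+2j$. We claim that, whenever $T_j\leq3T/4$,
\begin{equation}\label{eq:claim}
|E|\leq T_j^{-4}\qquad\text{for }\ T_j\leq\re t\leq T_j+2,\quad K_j\leq k\leq T_j.
\end{equation}
For $j=0$ this follows from \eqref{eq:crude}. Given \eqref{eq:claim}, hypothesis (b) continues $E$ at the same depths, with
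\begin{equation}\label{eq:continued}
|E|\leq2T_j^{-4}\qquad\text{for }\ T_j\leq\re t\leq\min\{3T_j,T\}.
\end{equation}

Now let $t$ lie in the range of \eqref{eq:claim} for $j+1$. If $k\geq T_j/2$, then \eqref{eq:crude} suffices. Otherwise let $\Pi$ be the rectangle of points $s$ with $|\re(s-t)|\leq1$ and depth between $K_j$ and $T_j$. By the residue theorem,
\[
E(t)=\frac12\oint_{\partial\Pi}\frac{E(s)\,ds}{1-e^{-i\pi(s-t)}}.
\]
On the two vertical sides the denominators agree, and have modulus at least one. By (b), these sides cancel up to $O(T_j^{-39})$. The bottom side contributes $O(T_j^{-20})$ by \eqref{eq:crude}. On the top side the denominator has modulus at least $e^{2\pi}-1$. Hence
\[
|E(t)|\leq\frac{2T_j^{-4}}{e^{2\pi}-1}+O(T_j^{-20})\leq T_{j+1}^{-4},
\]
which proves the claim. Since $3\log2>2$, every point of $P$ is covered by \eqref{eq:crude} or by \eqref{eq:continued}. This gives the bounds on $E$.

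Finally, $A'(s)=\frac12\big(E(\gamma)-E(\gamma-2)\big)e^{i\pi\gamma}\gamma'(s)$. By (b), $|A'(s)|\leq Ce^{\pi K}(s/K^2)^{3\pi}s^{-40}$. Integration gives \eqref{eq:cauchy}.
\end{proof}

The last lemma is a variant of the uniqueness principle used in \cite{ilyashenko}.

\begin{lemma}\label{lem:PL}
Let $h$ be bounded and holomorphic on $\{|\zeta|>\zeta_0,\ \re\zeta>|\zeta|^{3/4}\}$, and not identically zero. Then $\limsup\zeta^{-1}\log|h(\zeta)|>-\infty$ as $\zeta\to+\infty$.
\end{lemma}

\begin{proof}
For $\re\omega>0$ we have $\re\omega^{4/5}\geq\cos(2\pi/5)|\omega|^{4/5}$. So $g(\omega):=h(\omega+\omega^{4/5})$ is bounded and holomorphic on some half-plane $\re\omega\geq\omega_0$. Suppose the conclusion fails. Then for every $C>0$ the function $e^{C(\omega-\omega_0)}g(\omega)$ has exponential type, and is bounded on the real ray and on the line $\re\omega=\omega_0$. By the Phragm\'en--Lindel\"of theorem it is bounded on both quadrants. It is therefore bounded on the half-plane by its supremum on the line, which is at most $\sup|g|$. Letting $C\to\infty$ gives $g\equiv0$, and so $h\equiv0$.
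\end{proof}

\section*{Declaration of AI assistance}

This paper was written by an AI system. Its proofs have not been refereed or formally verified, and none of them relies on numerical computation.

\end{document}
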